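# Opinion Clustering in Random Friedkin–Johnsen Networks: How Much Agreement Do LTP Agents Miss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen (FJ) model, a Locally Topologically Persuasive (LTP) agent and the agents it persuades reach the same final opinion. Once the weights are fixed, other agents may agree as well, through symmetry or arithmetic coincidence. We determine how often this happens in a directed Erdős–Rényi network with equal weights, edge probability at most $1/2$, and a fixed set of at least two stubborn agents. With high probability, every agreement is explained by LTP agents, by consensus within an independent component of oblivious agents, or by one further motif, the twin cycle. The number of clusters falls short of the LTP prediction by an asymptotically Poisson variable, whose parameter is explicit and below $1/3$ throughout this range. If the mean degree tends to infinity, however slowly, the prediction is exact with high probability. We also obtain the sharp threshold beyond which no two agents agree.

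## I. Introduction

The FJ model [2] explains persistent disagreement by letting some agents remain attached to their initial opinions. Its convergence is well understood [3], [4]. Much less is known about which agents end with exactly the same opinion. Shrinate and Tripathy [1] gave a sufficient condition for arbitrary digraphs: if all influence reaches a set of agents through one LTP agent, then that set and the LTP agent agree. This partitions the network into *LTP groups* and bounds the number of opinion clusters from above.

How far can this condition be improved? If agreement is required for *all* edge weights, it cannot be improved. This follows from the characterisation of always-equivalent Markov chain states by Engelen, Pérez and Rao [5, Sec. 4.1], and is closely related to the generic embeddings of Cheriyan and Reif [6]. Those results do not cover a particular choice of weights. Under the common choice of equal weights, a network with $n$ LTP groups can have only three clusters. We therefore ask how much the condition misses in a typical network with equal weights.

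Earlier studies of stubborn agents in random networks approximate the final opinions [7]–[9]. With few stubborn agents, most opinions are often nearly equal [7], and such estimates cannot decide exact equality. The closest exact results concern the rank of sparse random adjacency matrices [10], [11]. In particular, Glasgow, Kwan, Sah and Sawhney [11] show that a combinatorial rank bound has a defect caused by special cycles, with a Poisson-type law. Our answer has a similar form, but the question is different. The rank of our matrix, a Laplacian, is elementary. What must be decided is which of the $\binom n2$ pairs of coordinates coincide on its kernel.

For directed Erdős–Rényi networks with equal weights, edge probability $d/n\le 1/2$, and a fixed set of at least two stubborn agents, the contributions are as follows.

- With high probability, the clusters are obtained from the LTP groups by merging across twin cycles. Each oblivious independent component is treated as one agent.
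- The number of missed merges is asymptotically Poisson, with parameter $d^4e^{-2d}/\big(4(1-de^{-d})^4\big)<1/3$. Hence, for large $n$, the LTP groups are exactly the clusters with probability at least $0.72$.
- The sharp threshold for no two agents to agree is $d=\log n+\log\log n$.

Sec. II collects the preliminaries, and Sec. III describes the model and the motivating examples. Sec. IV attaches a subgraph to every agreement. Sec. V states the main results, and Sec. VI concludes. The probabilistic proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

The agents form the set $\mathcal V=\{1,\dots,n\}$, and $\mathbf e_i$ is the $i$th unit vector. Logarithms are natural. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Asymptotic inequalities are asserted for sufficiently large $n$.

### B. Graph Preliminaries

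An edge $(j,i)$ means that $i$ listens to $j$. The random digraph $\mathcal D(n,\theta)$ contains each edge $(j,i)$, $j\ne i$, independently with probability $\theta$. Throughout, $\theta=\theta(n)\in(0,1/2]$ is an arbitrary sequence and $d=n\theta$.

Given a loopless digraph $\mathcal G$ and a set $S$ of stubborn agents, obtain $\mathcal G_S$ by deleting the edges that enter $S$. Let $N(i)$ be the set of in-neighbours of $i$ in $\mathcal G_S$. Put $d_i=|N(i)|$ and $N(T)=\bigcup_{i\in T}N(i)$.

A *root* is a strongly connected component of $\mathcal G_S$ that no edge enters. In the terminology of [1], the roots are the individual stubborn agents and the independent strongly connected components of oblivious agents. A set is *free* if it contains no entire root. A nonempty set $T$ with $N(T)\subseteq T$ is never free.

### C. Two classical inequalities

**Kolmogorov–Rogozin [12].** There is an absolute constant $C_0$ with the following property. If $a_1,\dots,a_t$ are nonzero real vectors and the $\xi_j$ are independent Bernoulli variables of mean $\theta\le1/2$, then

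$$\mathbb P\Big(\sum_j\xi_ja_j=0\Big)\le \frac{C_0}{\sqrt{t\theta}}.\tag{1}$$

The vector form follows from the scalar one by a generic projection.

**Raikov–Macbeath [13].** The Lebesgue measures of nonempty closed sets $A,B\subseteq\mathbb R/\mathbb Z$ satisfy

$$|A+B|\ge\min\{1,|A|+|B|\}.\tag{2}$$

## III. FJ Model and Unexplained Agreement

Opinions evolve according to

$$\mathbf x(k+1)=(I-\beta)W\mathbf x(k)+\beta\mathbf x(0),\tag{3}$$

where $\beta$ is diagonal, with $\beta_i\in(0,1]$ on $S$ and $\beta_i=0$ elsewhere. We use **equal weights**: row $i$ of $W$ is uniform on $i$ and its in-neighbours in $\mathcal G$. The self-weights exclude periodicity, so a limit $\mathbf x^*$ exists [3], [4].

**Definition 1.** Agents $p,q$ *agree* if $x_p^*=x_q^*$ for every $\mathbf x(0)$. The *opinion clusters* are the equivalence classes of this relation, including singletons.

**Definition 2.** Contract each root of $\mathcal G_S$ to one node. A node $a$ *dominates* a non-root node $b\neq a$ if every path from a root to $b$ contains $a$. An *LTP group* consists of the agents in an undominated node and in all the nodes it dominates.

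An undominated node that dominates another node is an LTP agent of the contracted network in the sense of [1]. The contraction incorporates the known consensus within a root. By [1, Lemma 3 and Theorem 1], the LTP groups partition $\mathcal V$ and each lies in a cluster. The latter also follows from Lemma 1 below. Thus the *defect*

$$\Delta=\#\{\text{LTP groups}\}-\#\{\text{opinion clusters}\}$$

is nonnegative. It counts the further merges that any stronger sufficient condition could find.

**Example 1.** Let $S=\{1,2\}$. In the complete digraph, all LTP groups are singletons, but all non-stubborn agents agree. Hence $\Delta=n-3$.

Agreement can also arise from cancellation. Take six agents with

$$N(3)=\{1,2\},\quad N(4)=\{1,3\},\quad N(5)=\{2,3\},\quad N(6)=\{4,5\}.$$

All LTP groups are again singletons, yet $x_6^*=(x_1^*+x_2^*+2x_3^*)/4=x_3^*$.

In a random network, the only such mechanism that matters turns out to be the following one.

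**Definition 3.** A *twin cycle* in $\mathcal G_S$ consists of distinct agents $a,b,y,y'$ and four paths

$$a\to y,\qquad b\to y,\qquad a\to y',\qquad b\to y'$$

that meet only at their common ends. We require $d_y=d_{y'}=2$, and $d_i=1$ for every inner agent $i$ of the paths. The agents $y,y'$ are *twins*.

Twins agree, since both have final opinion $(x_a^*+x_b^*)/2$.

## IV. The Relation of Agreement with Network Topology

Let $L$ be the Laplacian with rows $\ell_i=\sum_{j\in N(i)}(\mathbf e_i-\mathbf e_j)$, and let $H$ be its row space. The *backward walk* moves from $i$ to a uniformly chosen member of $N(i)$, and stops if there is none.

**Lemma 1.**

(a) The possible limits of (3) are exactly the vectors in $\ker L$. Hence $p,q$ agree if and only if $\mathbf e_p-\mathbf e_q\in H$.

(b) The rows indexed by $T$ are independent if and only if $T$ is free. In that case, any values outside $T$ extend uniquely to a vector $h$ with $\ell_i\cdot h=0$ for $i\in T$. The entry $h_i$ is the expected value at the point where the backward walk from $i$ first leaves $T$.

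(c) A vector in $\ker L$ is constant on each root. These constants are arbitrary and determine the vector.

*Proof.* (a) Every limit satisfies $L\mathbf x^*=0$. Conversely, given $h\in\ker L$, set $x_i(0)=h_i$ outside $S$, and $\beta_sx_s(0)=h_s-(1-\beta_s)(Wh)_s$ for $s\in S$. Then

$$\mathbf x(k)-h=((I-\beta)W)^k(\mathbf x(0)-h).$$

The vector $\mathbf x(0)-h$ is supported on $S$. The states in $S$ are transient for the substochastic matrix $(I-\beta)W$, so $\mathbf x(k)\to h$.

(b) The rows of a root $C$ are $|C|$ zero-sum vectors supported on $C$, so they are dependent. If $T$ is free, the backward walk leaves $T$ almost surely. Thus the principal submatrix $L[T]$ is invertible, and the exit formula gives the unique solution.

(c) Constancy follows from the maximum principle. By (b), omitting one agent from each root leaves a basis of $H$, and the values at the omitted agents extend uniquely. ∎

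**Definition 4.** A *witness* for $p\ne q$ is an inclusion-minimal set $T$ with $\mathbf e_p-\mathbf e_q\in\operatorname{span}\{\ell_i:i\in T\}$. Its *graph* $F$ has vertex set $T\cup N(T)$ and all edges whose head is in $T$. Its *boundary* is $\partial T=N(T)\setminus T$. Its *size* and *complexity* are

$$v=|T\cup N(T)|,\qquad c=|E(F)|-v+2.$$

Two agents agree exactly when they have a witness. By minimality, a witness is free, and $\mathbf e_p-\mathbf e_q=\sum_{i\in T}g_i\ell_i$ with every $g_i\ne0$. In particular, $p$ and $q$ belong to $F$, and $\partial T\ne\emptyset$.

**Lemma 2.** Let $T$ be a witness for $p,q$.

(a) Each vertex of $\partial T\setminus\{p,q\}$ has at least two outgoing edges in $F$. Each vertex other than $p,q$ has total degree at least two in $F$.

(b) Each vertex of $F$ has a path in $F$ to $p$ or $q$, and the underlying undirected graph of $F$ is connected.

*Proof.* Put $g_j=0$ outside $T$. For $j\notin\{p,q\}$,

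$$d_jg_j=\sum_{i\in T:\,j\in N(i)}g_i.\tag{4}$$

If $j\in\partial T$, the nonempty sum vanishes and so has at least two terms. If $j\in T$, then $d_jg_j\ne0$, so $j$ has both an incoming and an outgoing edge. This proves (a).

Let $T'$ be the set of vertices of $T$ with no path in $F$ to $\{p,q\}$. Their out-neighbours in $F$ lie in $T'$, so (4) gives

$$\sum_{j\in T'}d_j|g_j|\le\sum_{i\in T'}|N(i)\cap T'|\,|g_i|.$$

This forces $N(T')\subseteq T'$. Since $T$ is free, $T'$ is empty. Every boundary vertex has an edge into $T$, so the first part of (b) follows. Finally, each $\ell_i$ with $i\in T$ sums to zero on each component of $F$. Hence $p$ and $q$ lie in the same component. ∎

The next lemma classifies the witnesses of low complexity.

**Lemma 3.** If $p,q$ have a witness $T$ with $c\le2$, then one of the following holds.

(A) They are in the same LTP group, and some $i\in T$ has $d_i=1$.

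(B) There are twins $y,y'$ lying in the LTP groups of $p,q$, respectively.

*Proof.* Suppose first that $\partial T=\{a\}$. A root meeting $T$ is strongly connected and not contained in $T$, so it contains $a$. It follows that the node containing $a$ dominates every non-root agent of $T$. Thus $T\cup\{a\}$ lies in one LTP group. Moreover, $\sum_{i\in T}d_i\le|T|+1$. If all these degrees were at least two, then $T=\{i\}$ and $N(i)=\{a\}$, a contradiction. Hence (A) holds.

Now let $|\partial T|\ge2$. For $a\in\partial T$, extend the indicator of $a$ to a vector $h$ by Lemma 1(b). Then $h_p=h_q$, and $h_i>0$ exactly when $F$ has a path from $a$ to $i$. By Lemma 2(b), every boundary vertex therefore reaches both $p$ and $q$. Boundary vertices have no incoming edges in $F$, so $p,q\in T$.

Suppose that one vertex $w$ meets all paths in $F$ from $\partial T$ to $\{p,q\}$. Let $T_w$ be the set of vertices that reach $\{p,q\}$ in $F-w$. Then $T_w\subseteq T$ and $N(T_w)\subseteq T_w\cup\{w\}$. By Lemma 1(b), any vector annihilated by the rows of $T_w$ is constant on $T_w\cup\{w\}$, which contains $p,q$. These rows therefore span $\mathbf e_p-\mathbf e_q$. Minimality gives $T=T_w$, contradicting $|\partial T|\ge2$.

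Menger's theorem now gives disjoint paths $P:a\to p$ and $Q:b\to q$ with $a,b\in\partial T$. Since $a$ reaches $q$, there is a path $R$ from $P$ to $Q$ with no inner vertex on $P\cup Q$. Likewise, there is such a path $R'$ from $Q$ to $P$.

Ignore directions, keeping parallel edges. Then $P\cup Q\cup R$ is a tree containing neither the first nor the last edge of $R'$. If $R'$ met $R$ at an inner vertex, adding $R'$ would create two independent cycles. But $F$ has only $c-1\le1$ independent cycles. So $R$ and $R'$ are internally disjoint, and $F$ consists of $P\cup Q\cup R\cup R'$ with possible pendant trees. Lemma 2(a) excludes those trees.

Both $a$ and $b$ have two outgoing edges, so $R$ starts at $a$ and $R'$ starts at $b$. Let $y\in P$ and $y'\in Q$ be the ends of $R'$ and $R$. They differ from $a,b$, which have no incoming edges. All vertices except $a,b$ lie in $T$, so $F$ contains all their incoming edges. Hence $y,y'$ are twins, and the agents after them on $P$ and $Q$ have $d_i=1$. An agent with $d_i=1$ belongs to the LTP group of its in-neighbour, which proves (B). ∎

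## V. Opinion Clustering in Random Networks

**Theorem 1.** Let $\mathcal G\sim\mathcal D(n,\theta)$ with $0<\theta\le1/2$ and equal weights. W.h.p. the following holds simultaneously for all stubborn sets $S\supseteq\{1,2\}$ and all stubbornness values: agreement is the smallest equivalence relation that joins the members of each LTP group and each pair of twins.

If $d\to\infty$ or $d\to0$, then w.h.p. the clusters are exactly the LTP groups, for all such $S$ and all stubbornness values.

**Theorem 2.** In the same setting, let $S$ be a fixed set of at least two agents. The total variation distance between the law of $\Delta$ and the Poisson law with mean

$$\lambda(d)=\frac{d^4e^{-2d}}{4(1-de^{-d})^4}$$

tends to zero, uniformly over $\theta\in(0,1/2]$.

Both theorems are proved in the Appendix.

Writing $\lambda(d)=\frac14(e^{d/2}/d-e^{-d/2})^{-4}$ shows that its maximum occurs at the unique positive solution of $e^d(2-d)=d^2$. This gives $d\approx1.498$ and $\lambda\approx0.322$. Consequently, $\mathbb P(\Delta=0)\ge0.72$ for large $n$, throughout the range. On the other hand, for every constant $d>0$, the LTP condition misses an agreement with probability bounded away from zero.

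**Corollary 1.** In the setting of Theorem 2, write $d=\log n+\log\log n+\tau$. For constant $\tau$, the probability that no two agents agree tends to $\exp(-e^{-\tau})$. If $\tau\to\infty$, it tends to $1$.

**Remark 1.** Unlike the converse results in [5], [6], these statements use no freedom in the weights. Theorem 1 also permits all stubborn agents but two to be chosen after the network is seen. Example 1 shows that the conclusion fails for arbitrary digraphs, and that some upper bound on $\theta$ is necessary.

## VI. Conclusions

For equal weights on directed Erdős–Rényi networks of density at most $1/2$, with a fixed set of at least two stubborn agents, we have determined the room for improvement in the LTP condition. Adding twin cycles makes it complete w.h.p., and the gain is an asymptotically Poisson number of merges with parameter below $1/3$. The results concern exact agreement and do not estimate the gaps between distinct opinions. The proofs use the independence of the rows of $L$, so undirected random networks remain to be treated.

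## VII. Appendix

The aim is to show that w.h.p. every witness has $c\le2$. Lemma 4 treats small witnesses, while Lemmas 5 and 8 exclude large ones. In Lemmas 4–8, we take $S=\{1,2\}$ and put

$$\delta=e^{-14},\qquad d_*=\log n-6\log\log n,\qquad \sigma=(1-\theta)^{n-1}.$$

### A. Small witnesses

**Lemma 4.** The probability that some witness has $v\le\delta n$ and $c\ge3$ is $O(1/n)$.

*Proof.* Fix $p\ne q$, and order each $N(i)$ independently and uniformly at random. Given a witness $T$, explore $F$ breadth-first, starting with $p,q$ marked as seen. When a vertex of $T$ is processed, read its in-neighbours in order. By Lemma 2(b), this explores all of $F$.

Record the exploration as a pair of unlabelled ordered trees starting at $p$ and $q$, with each reading a child of its reader. The first occurrence of a vertex of $T$ is an inner node. The first occurrence of a boundary vertex is a *new* leaf. Every repeated occurrence is an *old* leaf.

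There are $t=|T|$ inner nodes and $|E(F)|-(v-2)=c$ old leaves. By Lemma 2(a), there are at most $c+2$ new leaves. In particular, $v\le t+c+2$.

A record specifies which vertices to process, so it can be tested against the graph without knowing $T$. Each row is exposed at most once. Each reading is uniform among the agents other than the reader and its earlier readings, so it is old with conditional probability at most $v/n$. Put $b_k=\mathbb P(\operatorname{Bin}(n-1,\theta)=k)$. A given record then occurs with probability at most

$$(v/n)^c\prod_{\text{inner }u}b_{k(u)},\tag{5}$$

where $k(u)\ge1$ is the number of children of $u$.

Give each inner node the weight $\frac32b_{k(u)}$ and each leaf the weight $\eta=1/192$. The weight of a tree or a record is the product over its nodes. Since $b_1\le1/2$, the total weight $\Phi_j$ of trees of height at most $j$ satisfies $\Phi_0=2\eta$ and, while $\Phi_j\le1$,

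$$\Phi_{j+1}\le2\eta+\tfrac32\big(\tfrac12\Phi_j+\Phi_j^2\big).$$

Induction gives $\Phi_j\le1/12$. Hence all records together have weight less than $1$.

Since $\delta\le\eta^2/2$, the ratio of (5) to the weight of the record is at most

$$(2/3)^t\eta^{-2c-2}(v/n)^c\le\eta^{-8}\,\frac{(t+c+2)^3}{n^3}\,(2/3)^t\,2^{3-c}=O(n^{-3}),$$

uniformly in $t$ and $c\ge3$. Sum over the records and the pairs $p,q$. ∎

### B. Large witnesses in sparse networks

**Lemma 5.** If $d\le d_*$, then w.h.p. every witness has $v\le\delta n$.

*Proof.* Generate the network in two stages. First give each non-stubborn agent an independent in-neighbourhood, conditioned to be nonempty, and call the result $\widetilde{\mathcal G}$. Then erase each in-neighbourhood independently with probability $\sigma$. The outcome has the law of $\mathcal G_S$. Each of its witnesses is a witness of $\widetilde{\mathcal G}$ in which no row was erased.

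Let $\widetilde{\mathcal G}$ have $\kappa$ roots. A witness omits at least one agent from every root. For each choice of one omitted agent per root, the remaining rows are independent, so they contain at most one witness for a given pair. Thus $\widetilde{\mathcal G}$ has at most $n^{\kappa+2}$ witnesses.

To bound $\kappa$, map each non-stubborn agent to a uniformly chosen in-neighbour in $\widetilde{\mathcal G}$. The images are independent, and each is uniform among the other agents. Every root except $\{1\}$ and $\{2\}$ contains a cycle of this map. Therefore

$$\mathbb E\kappa\le2+\sum_{k=2}^n\frac{n(n-1)\cdots(n-k+1)}{k(n-1)^k}=O(\log n),$$

and w.h.p. $\kappa\le\log^2n$.

W.h.p. every agent also satisfies $1+d_i\le\log^2n$. A witness with $v>\delta n$ then has $|T|\ge\delta n/\log^2n$. Since $\sigma\ge\log^6n/(2n)$, the probability that such a witness survives is at most

$$o(1)+n^{2+\log^2n}\exp\big(-\tfrac\delta2\log^4n\big)=o(1).\qquad∎$$

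### C. Large witnesses in denser networks

Here there are too few empty rows for the previous argument. A subspace $V\subseteq\mathbb R^n$ defines an equivalence relation on agents by $\mathbf e_i-\mathbf e_j\in V$. Call $V$ *spread* if every class has at most $n/8$ agents.

**Lemma 6.** If $d\ge d_*$, then w.h.p. $H$ is spread.

*Proof.* Suppose that a class $Z$ has more than $n/8$ agents. Put $X=\mathcal V\setminus Z$ and $t=|X|$. Agents $1,2$ do not agree, by Lemma 1(c), so $X$ meets $S$. Choose a constant $C$ with $C_0/\sqrt C\le2^{-16}$.

*Case 1: $t\le C/\theta$.* Reducing the rows modulo $H$ shows two things. No agent of $Z\setminus S$ has exactly one in-neighbour in $X$. Also, each agent of $X\setminus S$ has either no in-neighbours or an in-neighbour in $X$.

For an agent of $Z\setminus S$, the probability of exactly one in-neighbour in $X$ is $t\theta(1-\theta)^{t-1}\ge t\theta e^{-2C}$. For fixed $X$, with $t'=|X\setminus S|$, the two conditions therefore hold with probability at most

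$$(\sigma+t\theta)^{t'}e^{-\gamma dt},\qquad \gamma=e^{-2C}/10.$$

Here $\sigma\le2\log^6n/n$, so $\sigma+t\theta\le td^7/n$. There are three choices of $X\cap S$ and at most $n^{t'}/t'!$ choices of $X\setminus S$. Since $t^{t'}/t'!\le e^t$, the total probability is at most

$$3\sum_{t\ge1}\big(e\,d^7e^{-\gamma d}\big)^t=o(1).$$

*Case 2: $t>C/\theta$.* Let $H_0\subseteq H$ be spanned by the vectors $\mathbf e_i-\mathbf e_j$ with $i,j\in Z$ and the rows indexed by $X$. By Lemma 1(b), a vector orthogonal to $H_0$ is determined by its common value on $Z$ and its value at one agent of each root. Lemma 1(c) then gives $\dim H\le\dim H_0+1$. Hence $H=H_0+\mathbb R\ell_u$ for some $u\in Z$.

Fix $Z$ and $u$, and expose the rows in $X\cup\{u\}$. This determines $H_1=H_0+\mathbb R\ell_u$. We need only consider outcomes in which $Z$ is a class of $H_1$. For each remaining non-stubborn $i\in Z$, the requirement $\ell_i\in H_1$ reads

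$$\sum_{j\in X}\mathbf 1_{\{j\in N(i)\}}(\mathbf e_i-\mathbf e_j)=0\quad\text{in }\mathbb R^n/H_1.$$

All $t$ vectors $\mathbf e_i-\mathbf e_j$ are nonzero in the quotient. By (1), each of these independent events has probability at most $2^{-16}$. The union bound is $n\,2^n\,2^{-16(n/8-3)}=o(1)$. ∎

The next lemma uses the Fourier argument of Halász [14].

**Lemma 7.** For every $\varepsilon'>0$ there is an integer $K$ with the following property. Every finitely supported probability measure $\mu$ on a real vector space, with all atoms at most $1/2$, satisfies

$$\max_z\mu^{*K}(z)\le\varepsilon'\sum_z\mu^{*5}(z)^2.$$

*Proof.* The support generates a free abelian group of finite rank. For any given $K$, some homomorphism to $\mathbb Z$ is injective on the supports of $\mu$, $\mu^{*5}$ and $\mu^{*K}$. We may therefore assume that $\mu$ is supported on $\mathbb Z$.

Put $f=|\widehat\mu|$ and $\varphi=\sqrt{1-f^2}$ on $\mathbb R/\mathbb Z$. For independent $X,X'\sim\mu$,

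$$\varphi(\omega)^2=\tfrac12\,\mathbb E\big|1-e^{2\pi\mathrm i\omega(X-X')}\big|^2,$$

so $\varphi$ is subadditive. Let $E_a=\{\varphi\le a\}$. On $E_{1/2}$ we have $f^2\ge3/4$, while Parseval's identity gives $\int f^2\le1/2$. Hence $|E_{1/2}|\le2/3$. Repeated use of (2) yields, for every integer $j\ge1$,

$$j\,|E_{1/(2j)}|\le|E_{1/2}|\le(4/3)^5\int f^{10}.$$

Splitting the integral over $E_{1/(2j)}$ and its complement gives, for $K\ge10$,

$$\mu^{*K}(z)\le\int f^K\le\left[\frac{(4/3)^5}{j}+\Big(1-\frac1{4j^2}\Big)^{K/2-5}\right]\int f^{10}.$$

Finally, $\int f^{10}=\sum_z\mu^{*5}(z)^2$. Choose $j$, and then $K$, large enough. ∎

We now adapt the row-swapping method of Kahn, Komlós and Szemerédi [15], versions of which have been applied to random digraph Laplacians in [16]. The replacement rows will be relations among only ten agents. The use of short relations to measure additive structure follows [14], [17].

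**Lemma 8.** If $d\ge d_*$, then w.h.p. every witness has $v\le\delta n$.

*Proof.* Call $i$ *heavy* if $d/2\le d_i\le2n/3$, and *light* otherwise. Chernoff's bounds give

$$\mathbb E\sum_{i\text{ light}}(1+d_i)\le2+n(1+d/2)e^{-d/9}+n^2e^{-\Omega(n)}=o(n).$$

So w.h.p. this sum is at most $\delta n$, and it suffices to show that no witness contains a heavy agent.

Condition on a degree sequence for which the sum is at most $\delta n$. The sets $N(i)$ are then independent uniform $d_i$-subsets of $\mathcal V\setminus\{i\}$. All estimates below are uniform over these sequences. For a fixed subspace $V$, put

$$\rho(V)=\max_{i\text{ heavy}}\mathbb P(\ell_i\in V).$$

Call $V$ *rich* if it is spread and $\rho(V)\ge n^{-4}$. Let $\varepsilon=\delta/6$, and define

$$Y=\sum_{k=1}^5(\mathbf e_{X_k}-\mathbf e_{X'_k}),$$

where the ten indices are independent and uniform on $\mathcal V$.

*Step 1: if $V$ is rich and $U$ is a subspace with $\dim U\le2\delta n$, then*

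$$\mathbb P(Y\in V\setminus U)\ge\rho(V)/\varepsilon.\tag{6}$$

Choose a set $B$ of $\dim U$ coordinates on which no nonzero vector of $U$ vanishes identically. Take $K$ from Lemma 7 with $\varepsilon'=4^{-11}\varepsilon$, and let $i$ attain $\rho(V)$. Then

$$\mathbb P(|N(i)\setminus B|<K)\le2^{d_i}(3\delta)^{d_i-K}\le(3\delta)^{-K}e^{-6d}\le n^{-5}.$$

Outside this event, select a uniformly random ordered $K$-tuple of distinct members of $N(i)\setminus B$. Condition on the set $M$ of all unselected members of $N(i)$. The selected tuple is then uniform among the tuples of distinct members of

$$A=\mathcal V\setminus(B\cup M\cup\{i\}),\qquad\text{where }|A|\ge n/4.$$

Let $\mu$ be the law of the image of $\mathbf e_j$ in $\mathbb R^n/V$, for $j$ uniform on $A$. Since $V$ is spread, its atoms are at most $1/2$. The event $\ell_i\in V$ prescribes the sum of the $K$ selected images. Also, $K$ independent samples from $A$ are distinct with probability at least $1/2$. The conditional probability of $\ell_i\in V$ is therefore at most

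$$2\max_z\mu^{*K}(z)\le2\varepsilon'\,\mathbb P(Y\in V\mid\text{all ten indices lie in }A).$$

If all ten indices avoid $B$ and $Y\in U$, then $Y=0$. Since $\mathbb P(Y=0)\le120n^{-5}$, we obtain

$$\rho(V)\le n^{-5}+2\cdot4^{10}\varepsilon'\big(\mathbb P(Y\in V\setminus U)+120n^{-5}\big).$$

Now $2\cdot4^{10}\varepsilon'=\varepsilon/2$ and $\rho(V)\ge n^{-4}$, so (6) follows.

*Step 2: w.h.p. $H$ is not rich.*

Let $t=\lfloor\delta n\rfloor$, and take copies $Y_1,\dots,Y_t$ of $Y$, independent of each other and of the graph. The light rows span a space $U_0$ of dimension at most $\delta n$. Let $\mathcal E$ be the event that $Y_1,\dots,Y_t$ lie in $H$ and are linearly independent modulo $U_0$. When $H$ is rich, successive applications of (6) give

$$\mathbb P(\mathcal E\mid\mathcal G)\ge(\rho(H)/\varepsilon)^t.$$

For a set $J$ of $t$ heavy agents, let $H_J$ be spanned by $Y_1,\dots,Y_t$ and the rows outside $J$. On $\mathcal E$, basis exchange in $H/U_0$ gives a set $J$ with $H_J=H$. Hence

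$$\mathbb P(H\text{ rich})\le\sum_J\mathbb E\left[\mathbf 1_{\{H_J\text{ rich}\}}\Big(\frac{\varepsilon}{\rho(H_J)}\Big)^t\prod_{i\in J}\mathbf 1_{\{\ell_i\in H_J\}}\right].$$

The rows in $J$ are independent of each other and of $H_J$. Given $H_J$, the product thus has expectation at most $\rho(H_J)^t$. The sum is at most

$$\binom nt\varepsilon^t\le(e/6+o(1))^t=o(1).$$

*Step 3: excluding heavy agents.*

Suppose that a witness for $p,q$ contains a heavy agent $u$. Since $g_u\ne0$, the space $H$ equals

$$H'=\operatorname{span}\big(\{\mathbf e_p-\mathbf e_q\}\cup\{\ell_i:i\ne u\}\big).$$

For fixed $p,q,u$, the space $H'$ is independent of $\ell_u$. Therefore

$$\mathbb P\big(\rho(H')<n^{-4},\ \ell_u\in H'\big)\le n^{-4}.$$

Summing over $p,q,u$, the probability that $\rho(H)<n^{-4}$ and some witness contains a heavy agent is at most $1/n$. Now average over the degree sequences. By Lemma 6 and Step 2, $\rho(H)<n^{-4}$ holds w.h.p., which completes the proof. ∎

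### D. Proofs of the main results

**Proof of Theorem 1.** By Lemmas 4, 5 and 8, w.h.p. every witness for $S=\{1,2\}$ has $c\le2$. Enlarging $S$ only replaces rows by zero. A witness for a larger $S$ is therefore a witness for $\{1,2\}$, with the same graph $F$. Lemma 3 shows that every agreement is generated by LTP groups and twins. The converse was noted in Sec. III. By Lemma 1(a), the stubbornness values play no role.

A twin cycle has four labellings, obtained by exchanging $a,b$ and exchanging $y,y'$. The expected number of twin cycles with $k$ inner agents in total is thus at most

$$\frac14\binom{k+3}3d^{k+4}(1-\theta)^{2(n-3)+k(n-2)}\le\frac14\binom{k+3}3d^4e^{-d}\,2^{-k}.\tag{7}$$

Here we used $d(1-\theta)^{n-2}\le n/(e(n-2))\le1/2$. The sum over $k$ is at most $4d^4e^{-d}$, which tends to zero if $d\to0$ or $d\to\infty$. Enlarging $S$ creates no twin cycles, so the last assertion follows. ∎

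**Proof of Theorem 2.** Relabel so that $S\supseteq\{1,2\}$. By passing to subsequences, it suffices to consider $d\to d_0\in[0,\infty]$. At either endpoint, $\lambda(d)\to0$ and Theorem 1 applies. Assume therefore that $0<d_0<\infty$, and let $D$ count the twin cycles.

For fixed $k$, the left side of (7) is asymptotic to the corresponding expectation. It tends to

$$\lambda_k=\tfrac14\tbinom{k+3}3d_0^4e^{-2d_0}(d_0e^{-d_0})^k,\qquad\text{and}\qquad\sum_{k\ge0}\lambda_k=\lambda(d_0).$$

Restrict for now to cycles with $k\le k_0$, where $k_0$ is fixed. The occurrences of vertex-disjoint cycles depend on disjoint rows and are independent. If a fixed number of distinct cycles are not pairwise disjoint, their union has more edges than vertices. The expected number of such tuples is $O(1/n)$. The factorial moments of the restricted count therefore converge to those of a Poisson variable with mean $\sum_{k\le k_0}\lambda_k$. Letting $k_0\to\infty$ and using (7), we find that $D$ converges in law to $\operatorname{Poisson}(\lambda(d_0))$, and that w.h.p. all twin cycles are disjoint.

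It remains to show that each cycle causes one merge. Condition on the presence of a particular twin cycle with $k\le k_0$. This fixes only the rows of its twins and inner agents. Run the backward walk from $a$, and then from $b$. At each newly exposed row, a walk stops with probability at least $\sigma\to e^{-d_0}>0$. During the first $\log n$ steps of either walk, each step meets the cycle or an earlier vertex with probability $O(\log n/n)$. With probability $1-o(1)$, both walks thus stop at singleton roots without any such meeting.

In that event, each twin is reached from two distinct roots by paths sharing only that twin. It therefore lies in no root and is undominated. Summing over cycles and using (7) again, we see that w.h.p. this holds for all twins. The $2D$ twins then lie in $2D$ different LTP groups, and Theorem 1 gives $\Delta=D$. Convergence in law on the integers implies convergence in total variation. ∎

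**Proof of Corollary 1.** Since $d\to\infty$, w.h.p. there are no twins and all witnesses have $c\le2$. By Lemma 3, an agreement then requires an agent with $d_i=1$. Conversely, such an agent agrees with its in-neighbour.

The events $\{d_i=1\}$, $i\notin S$, are independent, each with probability $(n-1)\theta(1-\theta)^{n-2}$. Their expected number tends to $e^{-\tau}$ for constant $\tau$, and to $0$ if $\tau\to\infty$. Both limits follow. ∎
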